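# The Price of Common Randomness: Error Floors and Key Length in Distribution-Preserving Implicit Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Gündüz showed that an agent in a finite Markov decision process (MDP) can send a message to an observer of its states, with vanishing error, while leaving the law of its state–action trajectory unchanged for every message. Their scheme uses unlimited common randomness. We ask how much is necessary when time and private randomness are free, assuming that the reference chain is irreducible and that the choice of action affects some transition.

The answer is a dichotomy. If, at every state, any two actions used by the policy have a common successor, then every key of finite entropy leaves an error floor, and sending $B$ nats with error $e^{-L}\le 1/10$ takes $\Theta(B+L)$ nats of key. Otherwise $\Theta(B)$ nats suffice for vanishing error.

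We also prove a single-letter lower bound on the key entropy and construct a feedback scheme that meets it, up to $o(B+L)$ as $L\to\infty$, in four cases:

- all MDPs of the second kind;
- all MDPs when $L=o(B)$;
- MDPs whose actions share one successor set at each state, when $L/B$ is small;
- binary symmetric dynamics with correlation $\rho$, where the answer is $(\sqrt B+\sqrt{(1-\rho^2)L})^2/\rho^2$.

## 1 Introduction

A stochastic policy fixes the distribution of an agent's actions but leaves their realizations free. Chen and Gündüz (2026) use this freedom to carry a message, such as a policy watermark, to an observer who sees only the states. They call the task *distribution-preserving implicit communication* (DPIC). Their scheme, PRAM, has two guarantees: it preserves the policy exactly for every message, and its decoding error tends to zero with the horizon.

PRAM consumes a new shared uniform real number at each step, and its authors suggest deriving these numbers from a secret key. This raises the question of whether any scheme can keep both guarantees with a finite key. One might hope that a key as long as the message is enough. The agent would apply a one-time pad, run a feedback code whose actions are correctly distributed on average, and wait.

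Waiting does not work in general. If a key value has probability $e^{-k}$, then under that value no trajectory can be more than $e^k$ times as likely as under the reference policy. The key is therefore a budget for deviating from the policy. Every biased action draws on the budget, including those whose effect is cancelled by transition noise, so an unlucky run of transitions can exhaust it.

This paper turns that observation into upper and lower bounds, under the assumptions of Section 3.1. Let $e^B$ be the number of messages and $e^{-L}\le1/10$ the error probability.

**(i)** We construct an exactly preserving scheme with horizon $O(B+L)$ and key entropy $O(B+L)$, with an explicit leading constant for the key.

**(ii)** We prove a lower bound on the key entropy, valid for all horizons, in terms of the reverse hypercontractivity of a single transition.

**(iii)** We show that a finite key permits vanishing error if and only if some state has two supported actions with no common successor. This gives the order of the optimal key entropy for every MDP.

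**(iv)** We show that the two bounds agree to first order, as $L\to\infty$, in the four cases listed in the abstract. For example, a symmetric walk on a cycle that slips with probability $1/4$ needs $(1+o(1))(2\sqrt B+\sqrt{3L})^2$ nats of key. Outside these cases we determine the order but not the constant.

## 2 Related Work

**Distribution-preserving embedding.** The closest work is Chen and Gündüz (2026), which does not bound the amount of common randomness. Wang and Moulin (2008) obtain capacities and random-coding exponents for perfectly secure steganography, with a random permutation as the key. He et al. (2026) find the optimal error of multi-bit watermarking when the generated sequence is observed directly, and they do not minimize the side information. Guo et al. (2026b) combine feedback coding with a pseudorandom function. Their short seed gives computational indistinguishability, which our bounds do not exclude.

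**Key rates.** Perfect secrecy requires a key as long as the message (Shannon, 1949). Resolvability arguments give key rates for approximate preservation (Cuff, 2013; Bloch, 2016; Guo et al., 2026a). In those results the key grows with the blocklength while the error tends to zero, so they do not say what reliability a given key can buy.

**Common randomness generation.** Maximal correlation prevents two parties from agreeing on a bit without communication (Witsenhausen, 1975). With one-way communication, the cost per agreed bit is governed by a strong data processing constant (Ahlswede and Csiszár, 1998; Liu et al., 2015). Our result for $L=o(B)$ is a causal, exactly preserving analogue of this. Guruswami and Radhakrishnan (2016) use forward hypercontractivity when the probability of *success* is exponentially small. We study exponentially small *error*, with feedback, and the reverse inequality of Borell (1982) takes its place. Lemma 3 is a version of the known relative-entropy description of that inequality (see Kamath, 2015).

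**Feedback coding.** Several of our tools are classical.

- The disjoint-successor condition, and the idea of shrinking a list and then resolving it, come from zero-error feedback coding (Shannon, 1956).
- The lower bound adapts the change of measure of Haroutunian (1977) to a likelihood-ratio budget and an unbounded horizon.
- Counting a budget overflow as an error follows work on peak energy constraints (Pinsker, 1968; Wyner, 1968).
- Our second stage is a small-step relative of posterior matching (Shayevitz and Feder, 2011).
- Sampling a few seeds is the elimination technique of Ahlswede (1978). We add a causal correction that makes preservation exact.

**Notations.** Logarithms are natural. We write $s^t=(s_1,\dots,s_t)$, $D$ for relative entropy, and $\delta_x$ for a point mass. Implicit constants may depend on the MDP, the policy and fixed design parameters, but not on $B$, $L$ or the horizon.

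## 3 Problem Statement

### 3.1 System Model

The MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a transition kernel $T$, and a stationary reference policy $\pi$. Rewards play no role. Let $\pi_s=\pi(\cdot|s)$, and call the actions in its support $\mathcal A_s$ *supported*. A *successor* of $a$ at $s$ is a state $y$ with $T(y|s,a)>0$.

For a distribution $p$ on $\mathcal A_s$, let $p\otimes T_s$ be the joint law $p(a)T(y|s,a)$, and let $pT_s$ be its $y$-marginal. Put $P_s=\pi_sT_s$, and write $\mathbb E_s$ for expectation under $\pi_s\otimes T_s$. Let $p_*$ be the smallest positive value of $\pi(a|s)T(y|s,a)$.

The following assumptions hold unless stated otherwise. Both are implied by those of Chen and Gündüz.

**Assumption 1.** The chain with transition rows $P_s$ is irreducible.

**Assumption 2.** Some state has two supported actions with different transition laws.

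We call the MDP *confusable* if, at every state, every two supported actions have a common successor. Otherwise we call it *separated*.

### 3.2 Problem Formulation

The message $m$ is uniform on $M\ge2$ values. The agent and the observer share a key $K$, which comprises all their common randomness. The message, the key and $s_1$ are independent.

At each time $t\le n$, the agent draws $a_t$ from a distribution determined by $(m,K,s^t,a^{t-1})$. Private randomness is thus free. The observer estimates $m$ from $(K,s^{n+1})$, with error probability $P_e$.

A scheme is *preserving* if, for every $m$, the trajectory $(s^{n+1},a^n)$ has the law $\mathbb P_\pi$ that it has under $\pi$. Equivalently,

$$P(a_t\mid s^t,a^{t-1},m)=\pi(a_t|s_t). \tag{1}$$

PRAM is preserving. Theorem 1 of Chen and Gündüz gives the same identity conditionally on $(s^t,u^{t-1},m)$, where $u^{t-1}$ is the past common randomness, and these variables determine $a^{t-1}$.

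For $0<\varepsilon\le1/10$, put $B=\ln M$ and $L=\ln(1/\varepsilon)$, and define

$$H^*(M,\varepsilon)=\inf\{H(K):\ \text{some preserving scheme, of any horizon, has } P_e\le\varepsilon\}.$$

A key that is not discrete has infinite entropy. Terms $o(\cdot)$ refer to $\varepsilon\to0$ and are uniform in $M$.

## 4 The Key Cost of Distribution Preservation

Let $\Gamma$ be the set of pairs $(\lambda,\gamma)\in(0,\infty)^2$ for which there are a state $s$ and positive functions $h,z$ with

$$\mathbb E_s h(a)=\mathbb E_s z(y)=1,\qquad \mathbb E_s\big[h(a)^{1+\lambda}z(y)^{-\gamma}\big]<1. \tag{2}$$

We call $(s,h,z)$ a *witness*. These are the exponents at which a reverse hypercontractive inequality fails for one transition. Operationally, $h$ is a bias on the action and $z$ is the evidence credited to the next state. Define

$$F(B,L)=\inf_{(\lambda,\gamma)\in\Gamma}\frac{L+\gamma B}{\lambda}.$$

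We also use the maximal correlation and the strong data processing constant,

$$\rho=\max_{s,\varphi,\psi}\mathbb E_s[\varphi(a)\psi(y)],\qquad \eta=\sup_{s,\ p\ne\pi_s}\frac{D(pT_s\|P_s)}{D(p\|\pi_s)}.$$

Here $\varphi,\psi$ have mean zero and variance one under $\mathbb E_s$, and $p$ ranges over distributions on $\mathcal A_s$. Both constants are positive by Assumption 2. Fix a maximizer $(s^\bullet,\varphi,\psi)$ for $\rho$.

In a confusable MDP we have $\rho<1$, because $\varphi(a)=\psi(y)$ almost surely would force $\varphi$ to be constant. Set

$$\lambda_0=\begin{cases}\rho^2/(1-\rho^2)&\text{if the MDP is confusable,}\\ \infty&\text{if it is separated.}\end{cases}$$

Let $F_0$ be defined like $F$, with the infimum restricted to $\lambda<\lambda_0$.

For $b=\gamma\rho/\lambda$ and $d\to0$, Taylor expansion gives

$$\mathbb E_{s^\bullet}\big[(1+bd\varphi)^{1+\lambda}(1+d\psi)^{-\gamma}\big]=1-\frac{\gamma^2}{2}\Big[\rho^2\Big(1+\frac1\lambda\Big)-1-\frac1\gamma\Big]d^2+O(|d|^3). \tag{3}$$

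Hence $\Gamma$ contains every pair with

$$\rho^2(1+1/\lambda)>1+1/\gamma, \tag{4}$$

and all such pairs have $\lambda<\lambda_0$. Thus $F$ and $F_0$ are finite. As infima of linear functions they are concave and upper semicontinuous, hence continuous on the segment $B+L=1$, $B,L\ge0$.

### 4.1 Coding Scheme

We first allow independent, finite-valued shared seeds $u_1,\dots,u_n$, and then replace them by a short key.

An *ideal encoder* plays $a$ with probability $\pi(a|s_t)h_t(a)$, where $h_t$ is determined by $(m,u^t,s^t,a^{t-1})$. For a constant $h_*>0$ and all supported $a$, we require

$$\mathbb E_{s_t}h_t=1,\qquad \mathbb E_{u_t}h_t(a)=1,\qquad h_*\le h_t(a)\le1/h_*. \tag{5}$$

The budget it has used is measured by the likelihood ratio $f_t=\prod_{i<t}h_i(a_i)$.

Fix $(\lambda,\gamma)\in\Gamma$ with $\lambda<\lambda_0$, and a witness $(s^\circ,h,z)$. Transmission has two stages of fixed length.

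**Stage I: forming a list.** Each seed gives every message an independent flag, raised with a small probability $\alpha$. A message is assigned the pair

$$(h,z)\ \text{ if its flag is raised},\qquad \Big(\frac{1-\alpha h}{1-\alpha},\frac{1-\alpha z}{1-\alpha}\Big)\ \text{ otherwise}.$$

Both components average to $1$ over the flag.

Every message has a score $Z_t$, initially $1$. A message is *active* when $s_t=s^\circ$ and its score is below a threshold $W$. The score of an active message is multiplied by the second component of its pair, evaluated at $s_{t+1}$. When the true message is active, $h_t$ is the first component of its pair. At other times $h_t=1$.

The *list* consists of the messages whose scores reach $W$. Both parties can compute it.

**Stage II: resolving the list.** Let $\ell\ge2$ be a fixed power of two. The agent sends the position of $m$ in the list, using one time window for each of $\log_2\ell$ bits. If $m$ is missing or the list has more than $\ell$ members, it sends a default position.

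In a separated MDP, each bit is sent with an independent key of constant size (Lemma 2).

In a confusable MDP, choose $\gamma'\ge\lambda/\rho^2$ so large that $(\lambda,\gamma')$ satisfies (4). This is possible because $\lambda<\lambda_0$. Put $b=\gamma'\rho/\lambda$ and fix a small $\xi>0$. Each window starts with weights $x(0)=x(1)=1/2$.

At a visit to $s^\bullet$, the seed supplies a fair sign $\sigma$. Let $d_i=(-1)^i\sigma\xi(1-x(i))$. To send bit $i$, the agent uses $h_t=1+bd_i\varphi$. Both parties then update

$$x(j)\leftarrow x(j)\big(1+d_j\psi(s_{t+1})\big),\qquad j=0,1,$$

which keeps the sum of the weights equal to $1$. At other states $h_t=1$. At the end of the window, the observer outputs the bit of larger weight.

**Compressing the seeds.** The key selects one of $N$ fixed seed sequences. These finitely many sequences do not average exactly to $\pi$, so at each step the agent subtracts the discrepancy from its action distribution. Lemma 1 shows that $N$ need only exceed a high-probability bound on $\max_t f_t$ by a factor polynomial in $B+L$.

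**Theorem 1 (Short Keys).** *Let $(\lambda,\gamma)\in\Gamma$ with $\lambda<\lambda_0$, and let $\delta>0$. There is a constant $C$ such that, for all $M\ge2$ and $\varepsilon\le1/10$, some preserving scheme with a uniform key has $P_e\le\varepsilon$, horizon at most $C(B+L)$, and*

$$H(K)\le\frac{L+\gamma B}{\lambda}+\delta L+3\ln(B+L)+C.$$

*In particular, $H^*(M,\varepsilon)\le F_0(B,L)+o(B+L)$.*

*Proof.* See Appendix A.1. ∎

### 4.2 Reliability Analysis

The same set $\Gamma$ limits every preserving scheme, however long it runs.

**Theorem 2 (Key Lower Bound).** $H^*(M,\varepsilon)\ge F(B,L)-o(B+L)$.

*Proof.* See Appendix A.2. ∎

The next result decides when both guarantees of PRAM can hold with a finite key.

**Theorem 3 (Error Floor Dichotomy).**

*(a) In a confusable MDP, even without Assumptions 1 and 2, every preserving scheme of every horizon satisfies*

$$P_e\ge\tfrac14\exp\big(-2H(K)/p_*^3\big).$$

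*Under the two assumptions, $H^*(M,\varepsilon)=\Theta(B+L)$.*

*(b) In a separated MDP, a single uniform key of entropy $O(B)$ supports preserving schemes with $P_e\to0$ as $n\to\infty$. Moreover, $H^*(M,\varepsilon)=\Theta(B)$, uniformly in $\varepsilon\le1/10$.*

*Proof.* See Appendix A.3. ∎

Call an MDP *binary symmetric* with correlation $\rho\in(0,1)$ if every state has two equiprobable supported actions with distinct intended successors, and each action reaches its own intended successor with probability $(1+\rho)/2$ and the other one otherwise. Its maximal correlation is $\rho$.

**Theorem 4 (Optimal Key Length).** *We have $H^*(M,\varepsilon)=F(B,L)+o(B+L)$ in each of the following cases.*

*(a) The MDP is separated.*

*(b) The MDP is binary symmetric. Then*

$$F(B,L)=\frac{\big(\sqrt B+\sqrt{(1-\rho^2)L}\big)^2}{\rho^2}. \tag{6}$$

*(c) $L=o(B)$. Then $H^*(M,\varepsilon)=(1+o(1))B/\eta$.*

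*(d) At each state all supported actions have the same successor set, and $L\le c_0B$, where $c_0>0$ depends only on the MDP and the policy.*

*For every MDP, the right side of (6) is an upper bound on $F_0(B,L)$.*

*Proof.* See Appendix A.4. ∎

To first order, binary symmetric dynamics therefore need the most key among all MDPs with a given maximal correlation.

## 5 Examples

**A slippery walk.** Suppose the agent steps left or right on a cycle of length at least three, with equal probability, and each step is reversed with probability $1/4$. Then $\rho=1/2$, and (6) equals $(2\sqrt B+\sqrt{3L})^2$. Long messages cost four key bits per message bit. For a fixed message set, the least error achievable with $k$ key bits is $2^{-k/3+o(k)}$, even with unlimited time.

**Grid and battery dynamics.** Consider a slippery grid in which an action may also move the agent in either perpendicular direction, as in the FrozenLake dynamics used by Chen and Gündüz. Any two actions share a successor, so there is an error floor under every policy. Their battery environment is separated whenever the policy uses both extreme actions at some intermediate charge level.

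**Where $F$ is not tight.** Suppose that some supported action cannot reach a state in the support of $P_s$. Then $\lambda$ is unbounded on $\Gamma$. Otherwise Lemma 3, with $R=0$ and $p$ concentrated on that action, would produce the next-state law $P_s$ from that action's successors. Hence $F(0,1)=0$. If the MDP is also confusable, Theorem 3(a) is stronger than Theorem 2 for fixed $M$.

**Preserving less than the trajectory.** The conditioning on past actions in (1) is essential. If one asks only that $P(a_t|s^t,m)=\pi(a_t|s_t)$, then one key bit per message bit suffices.

To see this, pad the bit, and let $x$ be the posterior probability, given the states, that the padded bit is $1$. At $s^\bullet$, multiply $\pi$ by $1+\xi(1-x)\varphi$ to send $1$, and by $1-\xi x\varphi$ to send $0$. The posterior mixture is $\pi$. The two next-state laws differ by a fixed nonzero vector, so $\sqrt{x(1-x)}$ contracts in conditional mean by a fixed factor at each visit. This scheme is reliable, but unlike PRAM it changes the joint law of the actions.

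## 6 Conclusion

In DPIC, the key pays for reliability as well as for message length. When any two supported actions can be confused, a finite key cannot give both exact preservation and vanishing error, and the necessary entropy grows linearly in $\ln(1/\varepsilon)$. One pair of actions with disjoint successors removes this dependence. We found the first-order key cost in the cases of Theorem 4. The leading constant for the other confusable MDPs, when $L$ is at least of the order of $B$, remains open.

## References

- R. Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. *Z. Wahrsch. Verw. Gebiete*, 44, 1978.
- R. Ahlswede and I. Csiszár. Common randomness in information theory and cryptography, Part II. *IEEE Trans. Inf. Theory*, 44, 1998.
- M. Bloch. Covert communication over noisy channels: A resolvability perspective. *IEEE Trans. Inf. Theory*, 62, 2016.
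- C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 180, 1982.
- G. Chen and D. Gündüz. Embedding information in policy randomness: Distribution-preserving implicit communication in MDPs. arXiv:2610.15976, 2026.
- P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 59, 2013.
- S. Guo, T. Kann, T. Baluta, and M. Bloch. Covert multi-bit LLM watermarking: An information theory and coding approach. arXiv:2605.16709, 2026a.
- S. Guo, S. Vithana, A. Gilani, L. Sankar, O. Kosut, and F. Calmon. Feedback coding enables inference-time covert agentic communication. arXiv:2609.24994, 2026b.
- V. Guruswami and J. Radhakrishnan. Tight bounds for communication-assisted agreement distillation. *CCC*, 2016.
- E. Haroutunian. Lower bound for error probability in channels with feedback. *Probl. Peredachi Inf.*, 13, 1977.
- H. He, Y. Liu, Z. Shen, Z. Wang, Y. Mao, and Y. Bu. Fundamental trade-offs in multi-bit watermarking of stochastic processes. arXiv:2605.08826, 2026.
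- S. Kamath. Reverse hypercontractivity using information measures. *Allerton*, 2015.
- J. Liu, P. Cuff, and S. Verdú. Secret key generation with one communicator and a one-shot converse via hypercontractivity. arXiv:1504.05526, 2015.
- E. Mossel, R. O'Donnell, O. Regev, J. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*, 154, 2006.
- M. Pinsker. The probability of error in block transmission in a memoryless Gaussian channel with feedback. *Probl. Peredachi Inf.*, 4, 1968.
- C. Shannon. Communication theory of secrecy systems. *Bell Syst. Tech. J.*, 28, 1949.
- C. Shannon. The zero error capacity of a noisy channel. *IRE Trans. Inf. Theory*, 2, 1956.
- O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. *IEEE Trans. Inf. Theory*, 57, 2011.
- Y. Wang and P. Moulin. Perfectly secure steganography: Capacity, error exponents, and code constructions. *IEEE Trans. Inf. Theory*, 54, 2008.
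- H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 28, 1975.
- A. Wyner. On the Schalkwijk–Kailath coding scheme with a peak energy constraint. *IEEE Trans. Inf. Theory*, 14, 1968.

# Appendix

## A Technical Proofs

### A.1 Proof of Theorem 1

We use a standard consequence of Assumption 1. From any initial state, the reference chain visits a given state at least $r\ge1$ times within $O(r+x)$ steps, except with probability $e^{-x}$. By (5), the states under an ideal encoder follow this chain.

The first lemma converts a bound on the likelihood ratio into a bound on the key.

**Lemma 1.** *Consider an ideal encoder, an event $\mathcal F$ determined by the message, seeds and trajectory, and a number $\Lambda\ge1$. Suppose that $P(\mathcal F\cup\{\max_t f_t>\Lambda\})\le\varepsilon'$. For every $N$, there are $N$ seed sequences and a preserving encoder with key uniform on $\{1,\dots,N\}$ such that $\mathcal F$, evaluated at the sequence selected by the key, has probability at most*

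$$2\varepsilon'+2n|\mathcal A|\exp\Big(-\frac{h_*^5N}{4\Lambda n^2}\Big).$$

*Proof.* Replace $h_t$ by $1$ once $f_t>\Lambda$. The modified encoder still satisfies (5), has $P(\mathcal F)\le\varepsilon'$, and always has $f_t\le\Lambda/h_*$.

Draw $N$ independent seed sequences. For a given message and history, let $h_t^j$ and $f_t^j$ be computed from sequence $j$. Starting from $w_1^j=1$, define

$$\bar h_t=\frac1N\sum_jw_t^jh_t^j,\qquad \tilde h_t^j=h_t^j+1-\bar h_t,\qquad w_{t+1}^j=w_t^j\,\tilde h_t^j(a_t).$$

There is one exception. If $|\bar h_t(a)-1|>h_*/(2n)$ for some supported $a$, the encoder *aborts* and uses $\tilde h^j=1$ for all $j$ from time $t$ on. Under key $j$, the agent plays $a$ with probability $\pi(a|s_t)\tilde h_t^j(a)$.

Suppose that $N^{-1}\sum_jw_t^j=1$. Then $\mathbb E_{s_t}\bar h_t=1$, so each $\tilde h_t^j$ has mean $1$, and it is positive by the abort rule. Also $N^{-1}\sum_jw_t^j\tilde h_t^j(a)=1$ for every supported $a$. By induction, the encoder is well defined and $N^{-1}\sum_jw_{n+1}^j=1$ on every trajectory. Under key $j$, the trajectory law has density $w_{n+1}^j$ with respect to $\mathbb P_\pi$. The encoder is therefore preserving for every choice of the sequences.

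Before an abort, $\tilde h_t^j\le(1+\frac1{2n})h_t^j$. Hence $w_t^j\le2f_t^j\le2\Lambda/h_*$. Averaged over the sequences, the probability that $\mathcal F$ occurs without an abort is thus at most $2\varepsilon'$.

Now fix the message and a trajectory. Condition on all seeds before time $t$, and suppose that there has been no abort. The variables $w_t^jh_t^j(a)$ are independent, have means $w_t^j$, and lie in $[0,w_t^j/h_*]$. The squares of these ranges sum to at most $2\Lambda N/h_*^3$. Hoeffding's inequality gives

$$P\Big(|\bar h_t(a)-1|>\frac{h_*}{2n}\Big)\le2\exp\Big(-\frac{h_*^5N}{4\Lambda n^2}\Big).$$

Sum over $t$ and $a$. Then average over the message and the trajectory, whose law does not depend on the sequences. Some choice of sequences does at least as well as the average. ∎

The second lemma handles separated MDPs.

**Lemma 2.** *Suppose that two supported actions $a^0,a^1$ have no common successor at a state $s$. There are a finite uniform key and an integer $r$ such that, for every horizon and initial state, a preserving scheme sends one bit and never errs when at least $r+1$ actions are taken at $s$.*

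*Proof.* Let $\mu=\min_j\pi_s(a^j)\le1/2$. Choose an integer $U\ge2/\mu$, and then $r$ with $(1-\frac1{2U})^r\le\mu$. The key consists of $r$ independent uniform symbols from an alphabet of size $U$. Four letters of this alphabet are labelled $(i,j)\in\{0,1\}^2$.

Let the bit be $i$. At each of the first $r$ visits to $s$, read the next key symbol. If it is $(i,j)$, play $a^j$. Otherwise draw the action from

$$\pi'=\frac{U\pi_s-\delta_{a^0}-\delta_{a^1}}{U-2}\ \ge\ \frac{\pi_s}{2}.$$

Averaged over the symbol, the action has law $\pi_s$.

Say that bit $i'$ is *excluded* at such a visit if the symbol is $(i',j)$ and the next state is not a successor of $a^j$. Both parties see exclusions, and the true bit is never excluded.

Condition on $i$ and on the entire history before the action at visit $r+1$. The key symbols remain independent. At a visit where $a$ was played, each of the two symbols $(1-i,j)$ has posterior probability $\pi'(a)/(U\pi_s(a))\ge1/(2U)$. At least one of them excludes $1-i$, because the next state cannot be a successor of both $a^0$ and $a^1$. So the conditional probability $\omega$ that nothing has been excluded satisfies $\omega\le\mu$, for every history.

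At visit $r+1$, play $a^i$ if nothing has been excluded. Otherwise draw from $(\pi_s-\omega\delta_{a^i})/(1-\omega)$. Given the bit and the history, the action again has law $\pi_s$. At all other times, follow $\pi$.

If a bit was excluded, the observer outputs the other one. If not, it reads $i$ from the state that follows visit $r+1$. ∎

*Proof of Theorem 1.* Put $\varepsilon_1=\varepsilon/13$ and $L'=\ln(1/\varepsilon_1)$. Choose $\ell$ with $\gamma/(\lambda\ell)\le\delta$, and let $W=Me^{L'/\ell}$. We first analyze the ideal encoder. Here $Z_t$ denotes the score of the true message.

*The true message enters the list.* At an active step, $f_t^\lambda Z_t^{-\gamma}$ is multiplied by a factor with conditional mean

$$\theta=\alpha\,\mathbb E_{s^\circ}[h^{1+\lambda}z^{-\gamma}]+(1-\alpha)\big(1+O(\alpha^2)\big).$$

The last factor has no linear term because $h-1$ and $z-1$ have mean zero. By (2), we can fix $\alpha$ so small that $\theta<1$ and both pairs are positive.

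Let $r_t$ count the active steps before time $t$. Both $f_t^\lambda Z_t^{-\gamma}\theta^{-r_t}$ and $1/f_t$ have mean $1$. Hölder's inequality gives

$$\mathbb E\big[(Z_t^{-\gamma}\theta^{-r_t})^{1/(1+\lambda)}\big]\le1.$$

So the probability that Stage I contains at least $r$ visits to $s^\circ$ and ends with $Z_t<W$ is at most $(W^\gamma\theta^r)^{1/(1+\lambda)}$. This is at most $\varepsilon_1$ for some $r=O(B+L)$. A stage of length $O(B+L)$ contains that many visits except with probability $\varepsilon_1$.

*The list is short.* Condition on the true message, its flags and the Stage I trajectory. The other scores are then independent nonnegative martingales that start at $1$. Each reaches $W$ with probability at most $1/W$. The probability that at least $\ell$ of them do so is at most $(M/W)^\ell=\varepsilon_1$.

*Stage II succeeds in a confusable MDP.* Let $x$ be the weight of the true bit and $\bar x=1-x$. By symmetry, take the bit to be $0$. At a visit to $s^\bullet$, the quantity $\sqrt{\bar x/x}$ is multiplied by

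$$\Big(\frac{1-\sigma\xi x\psi}{1+\sigma\xi\bar x\psi}\Big)^{1/2}=1-\frac{\sigma\xi\psi}{2}+\frac{4\bar x-1}{8}\,\xi^2\psi^2+O(\xi^3).$$

The action is biased by $1+b\sigma\xi\bar x\varphi$, and $b\rho\ge1$. For small $\xi$, the conditional mean of the multiplier is therefore

$$1-\frac{b\rho\bar x}{2}\xi^2+\frac{4\bar x-1}{8}\xi^2+O(\xi^3)\le1-\frac{\xi^2}{16},$$

uniformly in $x$. A wrong decision requires $\sqrt{\bar x/x}\ge1$. So the probability that a window has at least $r$ visits and ends in a wrong decision is at most $(1-\xi^2/16)^r$. With windows of length $O(L)$, Stage II fails with probability at most $2\varepsilon_1$.

*The likelihood ratio stays small.* Let $x_{t,i}$ be the weight of the true value of the $i$-th bit. It equals $1/2$ before its window and is constant afterwards. Apply (3) with $\gamma'$ in place of $\gamma$. For small $\xi$, its right side is at most $1$ for all $|d|\le\xi$. Together with $\theta<1$, this shows that

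$$f_t^\lambda\,Z_t^{-\gamma}\prod_i x_{t,i}^{-\gamma'}$$

is a nonnegative supermartingale throughout both stages. It starts at $\ell^{\gamma'}$. In a separated MDP we use it only in Stage I and omit the product.

Since $Z_t=O(W)$ and $x_{t,i}\le1$, the maximal inequality gives

$$P\big(\max_tf_t>\Lambda\big)=O(W^\gamma\Lambda^{-\lambda}).$$

This is at most $\varepsilon_1$ for some $\Lambda\ge1$ with $\ln\Lambda\le(L+\gamma B)/\lambda+\delta L+O(1)$.

*Compression.* Apply Lemma 1 with $N=\lceil4h_*^{-5}\Lambda n^2\ln(2n|\mathcal A|/\varepsilon_1)\rceil$. As $n=O(B+L)$, we have $\ln N\le\ln\Lambda+3\ln(B+L)+O(1)$.

In a confusable MDP, let $\mathcal F$ be the event of a decoding error. Then $\varepsilon'\le6\varepsilon_1$, and so $P_e\le13\varepsilon_1=\varepsilon$.

In a separated MDP, apply the lemma to Stage I alone, with $\mathcal F$ the event that the list misses $m$ or is too long. After compression, $\mathcal F$ has probability at most $9\varepsilon_1$. Send the position by Lemma 2, with an independent key for each bit. This adds $O(1)$ key entropy, $O(L)$ steps and error $\varepsilon_1$. The combined scheme is preserving, because Stage II is preserving for each position and each initial state.

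For the last claim, continuity of $F_0$ and compactness give finitely many pairs $(\lambda,\gamma)$ that approximate $F_0$ within $\delta$ on the segment $B+L=1$. Apply the bound to these pairs, let $\varepsilon\to0$, and then let $\delta\to0$. ∎

### A.2 Proof of Theorem 2

We may assume that the key is discrete. Let $\mathbb P_{m,\kappa}$ be the trajectory law given message $m$ and key value $\kappa$. Preservation says that $\sum_\kappa P(\kappa)\mathbb P_{m,\kappa}=\mathbb P_\pi$. Hence

$$\mathbb P_{m,\kappa}\le e^{k}\,\mathbb P_\pi\qquad\text{whenever } k\ge\ln(1/P(\kappa)). \tag{7}$$

In the next two lemmas, $E,R\ge0$ are numbers such that

$$\lambda\le E+\gamma R\qquad\text{for all }(\lambda,\gamma)\in\Gamma. \tag{8}$$

The first lemma says that noise can hide a biased action at a cost proportional to the budget that the action uses.

**Lemma 3.** *Let $p$ be a distribution on $\mathcal A_s$, and let $d=D(p\|\pi_s)$. There is a joint law $J$ with action marginal $p$ and next-state marginal $q$ such that*

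$$D(J\|p\otimes T_s)\le Ed,\qquad D(q\|P_s)\le Rd.$$

*Proof.* The laws $J\ll p\otimes T_s$ with action marginal $p$ form a compact convex set. On this set both divergences are finite, continuous and convex.

Suppose that no $J$ satisfies both bounds. Strict separation gives nonnegative weights for which the weighted sum of the two divergences always exceeds the weighted sum of $Ed$ and $Rd$. By boundedness, the weights can be perturbed to be positive. So there are $\gamma>0$ and $\lambda>E+\gamma R$ with

$$\min_J\big[D(J\|p\otimes T_s)+\gamma D(q\|P_s)\big]>\lambda d.$$

Write $D(q\|P_s)=\sup_g[\mathbb E_qg-\ln\mathbb E_{P_s}e^g]$. The bracket is concave in $g$, so the minimax theorem applies. It yields $z=e^g/\mathbb E_{P_s}e^g$ such that

$$\lambda d<\min_J\big[D(J\|p\otimes T_s)+\gamma\mathbb E_q\ln z\big]=-\mathbb E_p\ln G,\qquad G(a)=\sum_yT(y|s,a)z(y)^{-\gamma}.$$

The equality is the Gibbs variational formula, applied for each $a$.

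Let $A=\mathbb E_sG^{-1/\lambda}$. The same formula gives $\ln A\ge-\lambda^{-1}\mathbb E_p\ln G-d>0$. For $h=G^{-1/\lambda}/A$ we obtain

$$\mathbb E_s[h^{1+\lambda}z^{-\gamma}]=A^{-\lambda}<1.$$

Thus $(\lambda,\gamma)\in\Gamma$, which contradicts (8). ∎

Let $c_*$ be the supremum of $x\ln^2x/(x\ln x-x+1)$ over $0\le x\le1/p_*$. It is finite, because the ratio extends continuously to $0$ and $1$. If $q\ll q'$ are distributions and the positive entries of $q'$ are at least $p_*$, then

$$\sum q\ln^2(q/q')\le c_*D(q\|q'). \tag{9}$$

Put $c=\sqrt{30c_*}$ and $g_x(k)=x(k+c\sqrt k)+c\sqrt{xk}$.

**Lemma 4.** *Let $\mathbb P'\le e^k\mathbb P_\pi$ be the trajectory law of a history-dependent policy, over any horizon and with the same initial distribution. If a set $\mathcal D$ of state sequences satisfies $\mathbb P_\pi(\mathcal D)\le\frac34e^{-g_R(k)}$, then*

$$\mathbb P'(\mathcal D^c)\ge\tfrac17e^{-g_E(k)}.$$

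*Proof.* Let $p_t$ be the policy's action distribution given the history, and let $d_t=D(p_t\|\pi_{s_t})$. Define a law $\mathbb Q\ll\mathbb P'$ by drawing $(a_t,s_{t+1})$ from the law $J_t$ that Lemma 3 assigns to $p_t$. Let $q_t$ be its next-state marginal. Put $\Delta=\sum_td_t$ and

$$X_1=\sum_t\ln\frac{p_t(a_t)}{\pi(a_t|s_t)},\qquad X_2=\sum_t\ln\frac{J_t(s_{t+1}|a_t)}{T(s_{t+1}|s_t,a_t)},\qquad X_3=\sum_t\ln\frac{q_t(s_{t+1})}{P_{s_t}(s_{t+1})}.$$

Then $X_1=\ln(d\mathbb P'/d\mathbb P_\pi)\le k$ and $X_2=\ln(d\mathbb Q/d\mathbb P')$.

Under $\mathbb Q$, the conditional means of the increments sum to $\Delta$ for $X_1$, to at most $E\Delta$ for $X_2$, and to at most $R\Delta$ for $X_3$. In particular, $\mathbb E_{\mathbb Q}\Delta\le k$.

Subtracting these conditional means leaves three martingales. By (9), their variances are at most $c_*k$, $c_*Ek$ and $c_*Rk$, whatever the horizon. Apply Chebyshev's inequality to each, with failure probability $1/30$. This gives an event $\mathcal G$ with $\mathbb Q(\mathcal G)\ge9/10$ on which

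$$\Delta\le k+c\sqrt k,\qquad X_2\le g_E(k),\qquad X_3\le g_R(k).$$

The measure $e^{-X_3}\mathbb Q$ has one-step factors $P_{s_t}(s_{t+1})J_t(a_t|s_{t+1})$. For a fixed state sequence, sum over $a_n,a_{n-1},\dots,a_1$ in that order. This shows that $\mathbb E_{\mathbb Q}[e^{-X_3}\mathbf 1_{\mathcal D}]\le\mathbb P_\pi(\mathcal D)$.

Consequently $\mathbb Q(\mathcal D\cap\mathcal G)\le3/4$, and so $\mathbb Q(\mathcal D^c\cap\mathcal G)\ge3/20>1/7$. Finally,

$$\mathbb P'(\mathcal D^c)\ge\mathbb E_{\mathbb Q}\big[e^{-X_2}\mathbf 1_{\mathcal D^c\cap\mathcal G}\big]\ge\tfrac17e^{-g_E(k)}.\qquad∎$$

*Proof of Theorem 2.* Put $v=B+L$. By compactness and the continuity of $F$, it suffices to treat sequences with $\varepsilon\to0$ and $(B,L)/v\to(\bar B,\bar L)$. There is nothing to prove if $F(\bar B,\bar L)=0$. Otherwise fix $0<x'<x<F(\bar B,\bar L)$. Then $R=\bar B/x$ and $E=\bar L/x$ satisfy (8).

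Take a preserving scheme with $P_e\le\varepsilon$. Call a key value *good* if its conditional error probability is at most $L\varepsilon$. The good values have total probability at least $1-1/L$.

Suppose that a good value $\kappa$ has $P(\kappa)\ge e^{-x'v}$, and let $\mathcal D_m$ be its decoding sets. Fewer than two thirds of the messages have $\mathbb P_\pi(\mathcal D_m)>3/(2M)$. At most one third have conditional error above $3L\varepsilon$. Choose a message $m$ in neither group.

For large $v$ we have $g_R(x'v)\le\ln(M/2)$. If $\bar B>0$, this holds because $g_R(x'v)=(x'/x)\bar Bv+O(\sqrt v)$. If $\bar B=0$, it holds because $g_R=0$. By (7), Lemma 4 applies to $\mathbb P_{m,\kappa}$ and $\mathcal D_m$ with $k=x'v$. It gives

$$L-\ln(21L)\le g_E(x'v).$$

This fails for large $v$. If $\bar L>0$, the right side is $(x'/x)\bar Lv+O(\sqrt v)$. If $\bar L=0$, the right side is zero while the left side tends to infinity.

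So every good value eventually has probability below $e^{-x'v}$. Hence $H(K)\ge(1-1/L)x'v$. Let $x'$ increase to $F(\bar B,\bar L)$. ∎

### A.3 Proof of Theorem 3

In a confusable MDP, noise can make any two action distributions produce the same next state.

**Lemma 5.** *In a confusable MDP, let $p_0,p_1$ be distributions on $\mathcal A_s$. There are joint laws $J_0,J_1$, with action marginals $p_0,p_1$ and a common next-state marginal, such that*

$$\sum_{i}D(J_i\|p_i\otimes T_s)\le p_*^{-3}\sum_iD(p_i\|\pi_s).$$

*Proof.* Choose a common successor $y_{aa'}$ for each pair of supported actions, including $a=a'$. Let $\tau_i$ be the total variation distance between $p_i$ and $\pi_s$. Pinsker's inequality gives $D(p_i\|\pi_s)\ge2\tau_i^2$.

Suppose first that some $\tau_i>p_*$. Draw $a\sim p_0$ and $a'\sim p_1$ independently. Let $J_0$ and $J_1$ be the laws of $(a,y_{aa'})$ and $(a',y_{aa'})$. The left side is at most $2\ln(1/p_*)\le2/p_*$, and the right side is at least $2/p_*$.

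Now suppose that both $\tau_i\le p_*$. If $\tau_i=0$, take $J_i=\pi_s\otimes T_s$. Otherwise write $p_i-\pi_s=\tau_i(\beta_+-\beta_-)$, where $\beta_\pm$ are distributions with disjoint supports, and set

$$J_i=\pi_s\otimes T_s+\tau_i\sum_{a,a'}\beta_+(a)\beta_-(a')\big(\delta_{(a,y_{aa'})}-\delta_{(a',y_{aa'})}\big).$$

This is nonnegative because $\tau_i\le p_*$, and its marginals are $p_i$ and $P_s$. The chain rule and the bound $D\le\chi^2$ give

$$D(J_i\|p_i\otimes T_s)\le D(J_i\|\pi_s\otimes T_s)\le2\tau_i^2/p_*\le D(p_i\|\pi_s)/p_*.\qquad∎$$

*Proof of Theorem 3.* (a) Fix a key value $\kappa$, and put $k=\ln(1/P(\kappa))$. Take two distinct messages, with trajectory laws $\mathbb P_0,\mathbb P_1$ given $\kappa$.

Run both encoders along one state sequence, each with its own action history. At each step, apply Lemma 5 to their action distributions $p_{0,t},p_{1,t}$. Draw the next state from the common marginal, and then draw each action from its conditional law under $J_{i,t}$. Call the resulting law $\mathbb Q$, and let $\mathbb Q_i$ be the law of the $i$-th trajectory.

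Since $\mathbb Q_i\ll\mathbb P_i$, (7) gives

$$\mathbb E_{\mathbb Q}\sum_tD(p_{i,t}\|\pi_{s_t})=\mathbb E_{\mathbb Q_i}\ln\frac{d\mathbb P_i}{d\mathbb P_\pi}\le k.$$

The chain rule and convexity give $D(\mathbb Q_i\|\mathbb P_i)\le\mathbb E_{\mathbb Q}\sum_tD(J_{i,t}\|p_{i,t}\otimes T_{s_t})$.

Let $\nu,\nu_0,\nu_1$ be the laws of the state sequence under $\mathbb Q,\mathbb P_0,\mathbb P_1$. By data processing and Lemma 5,

$$D(\nu\|\nu_0)+D(\nu\|\nu_1)\le2k/p_*^3.$$

Jensen's inequality under $\nu$ now yields $\sum\sqrt{\nu_0\nu_1}\ge e^{-k/p_*^3}$. By Cauchy–Schwarz, the two conditional error probabilities sum to at least

$$\sum\min(\nu_0,\nu_1)\ge\tfrac12\Big(\sum\sqrt{\nu_0\nu_1}\Big)^2\ge\tfrac12e^{-2k/p_*^3}.$$

Average over pairs of messages, and then over $\kappa$ using Jensen's inequality. This proves the error floor. It also gives $H^*\ge\frac12p_*^3(L-\ln4)=\Omega(L)$.

In any MDP, preservation makes the message independent of the trajectory. Fano's inequality therefore gives, for $\varepsilon\le1/10$,

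$$H(K)\ge I(m;K\mid s^{n+1},a^n)=I(m;K,s^{n+1},a^n)\ge0.9B-0.33\ge0.4B. \tag{10}$$

Thus $H^*=\Omega(B+L)$. Theorem 1 supplies the matching upper bound.

(b) Divide the horizon into $\lceil\log_2M\rceil$ windows of nearly equal length. Send one bit in each window by Lemma 2, with independent keys. The total key has entropy $O(B)$ and does not depend on $n$. An error requires some window to contain at most $r$ visits to $s$. By Assumption 1, the probability of this tends to zero. The lower bound is (10). ∎

### A.4 Proof of Theorem 4

By Theorems 1 and 2, it suffices to compare $F$ with $F_0$.

**(a)** Here $\lambda_0=\infty$, so $F=F_0$.

**(b)** In every MDP, the pairs satisfying (4) lie in $\Gamma$ and have $\lambda<\lambda_0$. The infimum of $(L+\gamma B)/\lambda$ over these pairs is

$$\inf_{\gamma>0}\frac{(L+\gamma B)(1-\rho^2+1/\gamma)}{\rho^2}=\frac{\big(\sqrt B+\sqrt{(1-\rho^2)L}\big)^2}{\rho^2}.$$

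This proves the last sentence of the theorem. It remains to show that, in a binary symmetric MDP, $\Gamma$ contains no other pairs.

We use Borell's inequality (Borell, 1982; see also Mossel et al., 2006). Let $(a,y)$ be uniform signs with correlation $\rho$, let $g>0$, and put $G(a)=\mathbb E[g(y)|a]$. If $\mathsf q\le\mathsf p<0$ and $\rho^2\le(1-\mathsf p)/(1-\mathsf q)$, then $\|G\|_{\mathsf q}\ge\|g\|_{\mathsf p}$. Here $\|g\|_{\mathsf p}=(\mathbb Eg^{\mathsf p})^{1/\mathsf p}$.

Suppose that (4) fails, and let $h,z$ be positive with mean $1$. Apply the inequality with $g=z^{-\gamma}$, $\mathsf q=-1/\lambda$ and $\mathsf p=\max(\mathsf q,-1/\gamma)$. Power means increase with the exponent, so $\|G\|_{-1/\lambda}\ge\|g\|_{-1/\gamma}=1$. That is, $\mathbb EG^{-1/\lambda}\le1$. Hölder's inequality gives

$$1=\mathbb Eh\le\big(\mathbb E[h^{1+\lambda}G]\big)^{1/(1+\lambda)}\big(\mathbb EG^{-1/\lambda}\big)^{\lambda/(1+\lambda)}.$$

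Hence $\mathbb E[h^{1+\lambda}z^{-\gamma}]\ge1$, and $(\lambda,\gamma)\notin\Gamma$.

**(c)** By continuity, it suffices to prove $F(1,0)=F_0(1,0)=1/\eta$.

Let $(s,h,z)$ be a witness for $(\lambda,\gamma)$. Put $p=h\pi_s$ and $d=D(p\|\pi_s)$. Let $J$ be any joint law with marginals $p$ and $q$. The Gibbs formula gives

$$0>\ln\mathbb E_{p\otimes T_s}[h^\lambda z^{-\gamma}]\ge\lambda d-\gamma\mathbb E_q\ln z-D(J\|p\otimes T_s).$$

It also gives $\mathbb E_q\ln z\le D(q\|P_s)$. Therefore

$$\lambda d<D(J\|p\otimes T_s)+\gamma D(q\|P_s). \tag{11}$$

Taking $J=p\otimes T_s$ shows that $d>0$ and $\lambda<\gamma\eta$. Hence $F(1,0)\ge1/\eta$.

Conversely, let $0<\eta'<\eta$. Choose a state $s$ and a positive distribution $p$ on $\mathcal A_s$ with $D(pT_s\|P_s)>\eta'D(p\|\pi_s)$. Put $h=p/\pi_s$ and $z=pT_s/P_s$, with $z=1$ off the support of $P_s$. The function $\lambda\mapsto\mathbb E_s[h^{1+\lambda}z^{-\lambda/\eta'}]$ equals $1$ at zero, where its derivative is

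$$D(p\|\pi_s)-D(pT_s\|P_s)/\eta'<0.$$

So $(\lambda,\lambda/\eta')\in\Gamma$ for all small $\lambda$, and $F_0(1,0)\le1/\eta'$. Let $\eta'$ increase to $\eta$.

**(d)** Such an MDP is confusable. Put $x=p_*\min(1,\lambda_0/2)$, so that $0<x\le1/2$. Take a pair in $\Gamma$ with $\lambda\ge\lambda_0$, and let $s,p,d$ be as in (11). Define

$$J(a,y)=p(a)\big[T(y|s,a)+x\big(P_s(y)-pT_s(y)\big)\big].$$

This is a probability law, because all supported actions have the same successors and $x\le p_*$.

Its next-state marginal is $q=(1-x)pT_s+xP_s$, so $D(q\|P_s)\le(1-x)\eta d$. The bound $D\le\chi^2$ and Pinsker's inequality give

$$D(J\|p\otimes T_s)\le\frac{x^2\|P_s-pT_s\|_2^2}{p_*}\le\frac{x^2d}{p_*}\le\frac{x\lambda d}{2}.$$

Substituting into (11) yields

$$\frac\gamma\lambda>\frac{1-x/2}{(1-x)\eta}\ge\frac{1+x/2}{\eta}.$$

By (c) and continuity, there is $c_0>0$ such that $F_0(B,L)<(1+x/2)B/\eta$ whenever $L\le c_0B$. In this range, the pairs with $\lambda\ge\lambda_0$ cannot lower the infimum. Hence $F(B,L)=F_0(B,L)$. ∎
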